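# Better than coin tossing: high-memory volatility of the original Minority Game in runs of length proportional to N

Claude

*Autonomous unpublished manuscript*

**Abstract.** We derive rigorously the leading correction to the coin-toss volatility in the Minority Game as first defined, with real histories, step payoff, the full strategy space and zero initial scores. The result holds as the number of agents $N$ grows, for memory $m$ with $2^m\ge N^{1+\delta}$, in runs of length proportional to $N$. If also $2^m=o(N^{3/2})$ and the run length is a large enough multiple of $N$, then a single run beats coin tossing with probability tending to one. For two strategies per agent, the crowd-anticrowd sum accounts for only part of this gain. The rest arises because the history retraces its own path. Fixed $2^m/N$ and runs longer than $2^m$ are not treated.

---

Selfish agents who see only a public record of past outcomes can share a resource more evenly than agents who act at random. The standard example is the Minority Game (MG) [1]. In simulations its volatility $\sigma$ is large at small memory $m$, falls below the coin-toss value $\sqrt N/2$, and then climbs back toward that value [2].

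Hart, Jefferies, Johnson and Hui [3] explained this curve by cancellation between crowds and anticrowds. With $P=2^m$ and $s$ strategies per agent, their high-memory branch is $\sigma^2\simeq(N/4)(1-BN/P)$, where $B=1/2$ or, after a refinement, $B=s/2$. Challet and Zhang had estimated $B=2$ for $s=2$ [4]. Both calculations use a reduced strategy space. The replica solution [5] uses a linear payoff and the random histories of Ref. [6]. Challet and Marsili [7] found from simulations and an approximate theory that real histories lower the volatility at high memory. Coolen [8] derived generating-functional equations for real histories with a linear payoff. None of these arguments is rigorous, and we know of no proof that the original game beats coin tossing at large $N$.

Here we give such a proof, and compute both the true coefficient and its crowd-anticrowd counterpart. The rules of the game are not altered. The restrictions concern the regime: $P/N$ grows at least as a power of $N$, and the run lasts $O(N)$ steps. This is the time scale on which the scores relax, but it is shorter than the time needed to visit all histories.

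Let $N$ be odd and $s\ge2$. For each history $\mu\in\{\pm1\}^m$, the column $a(\mu)\in\{\pm1\}^{Ns}$ lists the actions of all strategies of all agents. Its entries are independent fair signs. The history $\mu_t=(x_{t-m},\dots,x_{t-1})$ consists of the last $m$ outcomes, and $\mu_0$ is uniform. The score vector starts at $S(0)=0$. The profile $e(t)\in\{0,1\}^{Ns}$ marks one highest-scoring strategy of each agent, with ties broken independently and uniformly. Then
$$A(t)=\langle a(\mu_t),e(t)\rangle,\quad x_t=-\operatorname{sgn}A(t),\quad b(t)=x_ta(\mu_t),\quad S(t+1)=S(t)+b(t).$$

Fix $\tau>0$, and let an overline denote the average over $\tau N\le t<2\tau N$. Define
$$\sigma^2=\tfrac14\,\overline{A(t)^2},\qquad \sigma_{\rm ca}^2=\tfrac14\,\overline{P^{-1}\textstyle\sum_\mu\langle a(\mu),e(t)\rangle^2}.\tag{1}$$
The second quantity is the crowd-anticrowd sum. Indeed, take $P$ mutually uncorrelated strategies $R$, and let $D_R$ be the total overlap of $R$ with the strategies in use. Parseval's identity gives $\sigma_{\rm ca}^2=\frac14\overline{\sum_RD_R^2}$. In the reduced space $D_R=n_R-n_{\bar R}$, which gives Eq. (1) of Ref. [3].

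The answer is expressed through the scores of one agent. Put $\gamma=\sqrt{2/\pi}$, let $W$ be a standard Brownian motion in $\mathbb R^s$, and let
$$dX_j=-\gamma\,\mathbf 1\{j\text{ leads}\}\,du+dW_j,\qquad X(0)=0,$$
where the leader is the largest coordinate. Up to sign this is an Atlas model [9]. A random-walk description of MG scores was proposed in Ref. [10].

Let $G_j(v,x)$ be the probability that $j$ leads after time $v$, starting from $x$. For $u'<u$ put
$$C(u',u)=\mathbb P(\text{same leader at }u'\text{ and }u),\qquad r(u',u)=\mathbb E\sum_j\partial_jG_j(u-u',X(u')).$$
With $Z,Z'$ independent standard Gaussians, put
$$Y=C|Z|+\sqrt{1-C^2}\,Z'-r,\qquad q(C,r)=\mathbb P(Y<0).\tag{2}$$
The variable $Y$ will describe the attendance at the second visit to a history. Like the effective bid of Ref. [8], it is a random field minus a delayed response. Note that $|Y+r|$ has the law of $|Z|$, and that $1-\mathbb EY^2=r(2\gamma C-r)$. Define
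$$B(\tau)=\frac1\tau\int_\tau^{2\tau}\!du\int_0^u\!du'\,\frac{r(2\gamma C-r)}{2q(C,r)},\qquad B^{\rm ca}(\tau)=\frac1\tau\int_\tau^{2\tau}\!du\int_0^u\!du'\,r(2\gamma C-r).$$

**Theorem 1.** *Fix $s\ge2$ and $\tau,\delta>0$. Let $N\to\infty$ with $P\ge N^{1+\delta}$. Then, with errors understood in probability,*
$$\frac{4\sigma^2}N=1-[B(\tau)+o_p(1)]\frac NP+O_p(N^{-1/2}),\tag{3}$$
$$\frac{4\sigma_{\rm ca}^2}N=1-[B^{\rm ca}(\tau)+o_p(1)]\frac NP+O_p(N^{-1/2}).\tag{4}$$
*If the histories are instead drawn independently and uniformly, then $4\sigma^2/N$ is given by the right side of Eq. (4).*

**Theorem 2.** *The limit $C(v)=\lim_{u\to\infty}C(u,u+v)$ exists. As $\tau\to\infty$,*
$$B^{\rm ca}(\tau)\to\frac{2(s-1)}s,\qquad B(\tau)\to B_s=\frac4{\pi s}\int_0^\infty\frac{C(v)-1/s}{q\big(C(v),\,2\gamma[C(v)-1/s]\big)}\,dv.\tag{5}$$
*Moreover $(s-1)/s\le B_s\le3(s-1)/s$, and $B_2>1.06$.*

Numerical quadrature gives $B_2\approx1.3$. The proved bounds already separate $B_2$ from the estimates $1/2$, $1$ and $2$ quoted above.

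**Corollary.** *Fix $s\ge2$, $\delta>0$ and a sufficiently large $\tau$. Let $N^{1+\delta}\le P=o(N^{3/2})$. With probability tending to one:*

*(i) $\sigma<\sqrt N/2$.*

*(ii) $\sigma$ is smaller than its value at any given fixed memory, and smaller than its value at any given memory with $2^m\ge N^2$. Thus it is not monotonic in $m$.*

*(iii) For $s=2$, $\ N/4-\sigma^2>1.06\,(N/4-\sigma_{\rm ca}^2)>0$.*

We begin with the diffusion. Throughout, $c$ and $K$ are positive constants which may change from line to line. Write $\operatorname{gap}x$ for the difference between the two largest coordinates of $x$.

**Lemma 1.** *The functions $C$ and $r$ are continuous on $0<u'<u$. The following hold with constants depending only on $s$.*

*(a) For $0<y\le1$, $\ \mathbb P(\operatorname{gap}X(u)\le y)$ is comparable to $\min(1,y/\sqrt{u\wedge1})$.*

*(b) There is $v_0>0$ such that $c\le r\sqrt{u\wedge1}\le K$ when $u-u'\le v_0$. When $u-u'\ge v_0/2$, we have $C\le1-c$ and $|r|\le Ke^{-c(u-u')}$. Consequently $q(C,r)\ge c$ always.*

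*(c) If $j^*$ leads at time $u$ and $u_0<u_1\le u$, then $\mathbb E[W_{j^*}(u_1)-W_{j^*}(u_0)]=\int_{u_0}^{u_1}r(u',u)\,du'$.*

*Proof.* The drift is bounded. Hence for $v\le1$ the transition density $p_v$ has upper and lower Gaussian bounds [11]. If $g_v$ is the heat kernel, the Duhamel series shows that $\nabla_xp_v$ is continuous and that
$$|\nabla_x(p_v-g_v)(x,y)|\le Kv^{-s/2}e^{-c|x-y|^2/v}.\tag{6}$$

Let $\tilde x$ be $x$ with its mean subtracted, and let $\Psi(x)=\max_j\tilde x_j$. The inner product of $\tilde x$ with the drift is $-\gamma\Psi\le-c|\tilde x|$. So $V=\exp(c\sqrt{1+|\tilde x|^2})$ is a Lyapunov function for small $c$. By the Harris ergodic theorem [12], $\sup_u\mathbb EV(X(u))<\infty$, and the law of $\tilde X(v)$ started from $x$ is within $KV(x)e^{-cv}$ of its invariant law in $V$-weighted total variation. That law is $\nu\propto e^{-2\gamma\Psi}$.

Tightness and the Gaussian bounds give (a), and also the bound $C\le1-c$ in (b). Applying Eq. (6) over the first $v_0/2$ units of time gives the exponential bound on $r$.

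For small $v=u-u'$, let $G^0$ be the analogue of $G$ without drift. Then
$$\sum_j\partial_jG_j^0(v,x)=\sum_j\mathbb E\,g_v\Big(\max_{k\ne j}(x_k+W_k(v))-x_j\Big),$$
with $g_v$ now one-dimensional. This is nonnegative and at most $Kv^{-1/2}e^{-c(\operatorname{gap}x)^2/v}$. It is at least $cv^{-1/2}$ when $\operatorname{gap}x\le\sqrt v$.

The kernel in Eq. (6) integrates to zero in $y$. Therefore $|\nabla(G-G^0)|\le Ke^{-c(\operatorname{gap}x)^2/v}$. Averaging with (a) gives $c-K\sqrt v\le r\sqrt{u\wedge1}\le K$, which proves (b) for small $v_0$.

Finally, Itô's formula writes $\mathbf 1\{j^*=j\}$ as a constant plus $\int_0^u\nabla G_j(u-u',X(u'))\cdot dW(u')$. This gives (c). ∎

*Proof of Theorem 2.* Fix $v=u-u'$ and let $u'\to\infty$. Then $C$ and $r$ converge to their values under $\nu$. Integration by parts gives
$$r(v)=2\gamma\int\sum_jG_j\,\partial_j\Psi\,d\nu=2\gamma[C(v)-1/s].$$
This is nonnegative because $\tilde X$ is reversible. Also $2\gamma C(v)-r(v)=2\gamma/s$.

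Since $\mathbb E_x\tilde X(v)\to0$, we have $\gamma\int_0^\infty(G_j-1/s)\,dv=\tilde x_j$. Taking $j$ to be the leader of $x$ and integrating over $\nu$ gives
$$\gamma\int_0^\infty[C(v)-1/s]\,dv=\int\Psi\,d\nu=\frac{s-1}{2\gamma},$$
where the last step uses the homogeneity of $\Psi$. Equation (5) follows by dominated convergence, using Lemma 1(b). It also follows that $B_s$ is $(s-1)/s$ times a weighted average of $1/q$.

To bound $q$, note that $\mathbb P(Y+r<0)=\arccos(C)/\pi$. On the positive axis the density of $Y+r$ lies between $\phi$ and $2\phi$, where $\phi=\Phi'$ is the Gaussian density. So $q\ge1/3$ if $C\le1/2$. If $C=(1+k)/2$ with $k>0$, then $r\ge\gamma k$ and
$$q\ge\max\Big\{\tfrac1\pi\arccos\tfrac{1+k}2+\Phi(\gamma k)-\tfrac12,\ \ 2\Phi(\gamma k)-1\Big\}.$$
The first expression is concave, equals $1/3$ at $k=0$, and exceeds $1/3$ at $k=0.6$. The second exceeds $1/3$ for $k\ge0.6$. Thus $1/3\le q\le1$, which gives the bounds on $B_s$.

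For $s=2$, use the time $y=\gamma^2v/2$. The rescaled gap is a reflected Brownian motion with drift $-1$ and stationary density $2e^{-2x}$. By symmetry, $k=2C-1$ is the probability that it has not yet hit zero. Girsanov's theorem and reflection give
$$k(y)=2e^{-y/2}\int_0^\infty(1-z)e^{-z}g_y(z)\,dz=2\,\mathbb E(Z-\sqrt y)_+^2.$$
Gaussian integration yields $\int k\,dy=1/2$ and, in polar coordinates, $\int k^2dy=1-8/(3\pi)$. Concavity of $\arccos$ gives $q\le1/3+\lambda k$, with $\lambda=(2-3^{-1/2})/\pi$. By Jensen's inequality,
$$B_2=\int_0^\infty\frac kq\,dy\ge\frac1{2[1/3+\lambda(2-16/(3\pi))]}>1.06.\qquad∎$$

We turn to Theorem 1. A run contains of order $N^2/P$ repeated histories, and changing one outcome changes all later histories. The repeats therefore cannot be treated as a small perturbation of the trajectory. We first classify them, then find the attendance at a repeat, and finally show that the history never retraces a long piece of its path.

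Put $T=\lceil2\tau N\rceil$. Call a time *fresh* if its history has not occurred before, and *old* otherwise. Given the past, $A(t)$ at a fresh time is a sum of $N$ fair signs, and $x_t$ is a fair coin. So the fresh terms of $\sum_t(A(t)^2/N-1)$ form a martingale of size $O_p(\sqrt N)$. Likewise, the histories not yet visited contribute $O_p(P^{-1/2})$ to $4\sigma_{\rm ca}^2/N-1$.

If $P>N^3$, an old time occurs with probability at most $T^2/P\to0$, and the visited histories contribute at most $TN/P$ to Eq. (4). The theorem then holds. We may therefore assume $P\le N^3$ and $\delta\le1/2$.

Constants may now depend on $s,\tau,\delta$. We write $f\lesssim g$ for $f\le K(\log N)^Kg$. An event holds *with overwhelming probability* (w.o.p.) if its failure probability is smaller than every power of $1/N$. Set
$$J=\lceil4/\delta\rceil,\qquad M=\lceil\log^3N\rceil,\qquad\Lambda=\lfloor N^\eta\rfloor,\qquad t_{\min}=N^{\delta/2},$$
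where $\eta>0$ is fixed after Lemma 2.

At *stage* $t$, a time is *marked* if its history occurs at least twice among $\mu_0,\dots,\mu_t$. Join two marked times if they carry the same history or differ by at most $\Lambda$. The connected components are *clusters*. Splitting a cluster at its gaps longer than $\Lambda$, and filling in each piece, gives time intervals called its *stretches*.

A cluster is *simple* if no history occurs twice in one stretch and if, for any two stretches, the pairs of times with equal histories form one segment $\{(t_1+l,t_2+l):0\le l<n\}$, possibly empty. A stage is *tame* if every cluster is simple, has at most $J$ stretches, and has at most $\Lambda$ marked times.

**Lemma 2.** *Consider any outcome sequence which is a fair coin, given the past, at fresh and negative times. Fix $t\le T$. The probability that stage $t-1$ is tame, that $t$ is old, and that the cluster of $t$ at stage $t$*

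*(a) is not simple, is at most $\Lambda^{K_0}/P$;*

*(b) has at least $v$ stretches, is at most $\Lambda^{K_0}(T/P)^{v-1}$;*

*(c) contains a time before $t_{\min}$, is at most $\Lambda^{K_0}t_{\min}/P$.*

*Here $N$ is large and $K_0\ge4$ depends only on $J$.*

*Proof.* The cluster of $t$ is formed from at most three clusters of stage $t-1$ and at most two newly marked times. Its *shape* consists of the lengths of its stretches and the pattern of equal histories. There are boundedly many stretches and segments, and the total length is $O(\Lambda^2)$. So there are at most $\Lambda^K$ shapes, with $K$ depending only on $J$.

Fix a shape with $v$ stretches and $n$ distinct histories. Fix the positions of the stretches, in one of at most $T^{v-1}$ ways. The stretches trace a connected directed graph on $n$ vertices. Label its vertices by distinct $m$-bit words so that every edge is a shift. A spanning tree shows that there are at most $P2^n$ labellings.

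A labelling prescribes the $m$ outcomes before each stretch. These times are unmarked, hence fresh or negative. It also prescribes the outcomes at $n-v$ or more fresh times inside the stretches, because all visits to these histories lie in the stretches. So each labelling has probability at most $P^{-v}2^{v-n}$. This proves (b).

For (a), it suffices to show that a non-simple shape has at most $2^n$ labellings. Traverse a simple cycle of the underlying undirected graph. Each step shifts the word and inserts one bit. If the numbers of forward and backward steps differ, repeated traversal erases the starting word. The same happens if there are $m$ consecutive forward steps. In either case the inserted bits determine all the labels on the cycle, and each further vertex has at most two labels. This leaves at most $2^n$ labellings.

Suppose instead that every cycle has equally many forward and backward steps. Then there is a height function which increases by one along each edge. No stretch meets itself, and two stretches can meet only at equal heights. If the shape is not simple, two stretches separate and meet again. After separating, their words differ for at least $m$ steps, so we have a cycle of the second kind. This proves (a).

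For (c), use (a) and note that in a simple cluster the earliest stretch does not contain $t$. That stretch now has only $O(t_{\min})$ possible positions. ∎

Fix $\eta$ so that $\Lambda^{K_0}\le N^{\delta/8}$. Let $\mathcal R_t$ be the event that all stages before $t$ are tame, with at most $M$ marked times per cluster and no marked time before $t_{\min}$. On $\mathcal R_t$, each history has been visited at most $J$ times, and an interval of length $L$ contains at most $M(1+L/\Lambda)$ marked times.

The columns of the first $T$ distinct histories form a matrix of independent signs. Its operator norm is at most $K\sqrt N$ w.o.p. [13]. Hence, w.o.p. on $\mathcal R_t$,
$$\Big\|\sum_{l\in E}b(l)\Big\|^2\le KN|E|\qquad\text{for every }E\subset[0,t).\tag{7}$$

We next construct the game from independent noise. At each time draw a uniform vector $w(l)\in\{\pm1\}^{Ns}$, and put $D=\langle w(l),e(l)\rangle$. If $D>0$, change $D$ uniformly chosen $+1$ entries in the support of $e(l)$ to $-1$. The resulting vector $\beta(l)$ is uniform on $\{\beta:\langle\beta,e(l)\rangle<0\}$. At a fresh time, let $x_l$ be an independent coin and set $a(\mu_l)=x_l\beta(l)$. This gives the correct law, with $b(l)=\beta(l)$. Let $\mathcal F_l$ contain everything up to and including $e(l)$.

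Put $\kappa=\eta/10$. Call $(I,t_*,t)$ *admissible* if $t_{\min}\le t_*\le t\le\min(T,t_*+\Lambda)$ and $I\subset[0,t_*)$ is an interval of length between $t_*N^{-\kappa}$ and $2t_*N^{-\kappa}$. Define scores which ignore the noise in $I$:
$$S^\circ(0)=0,\qquad S^\circ(l+1)=S^\circ(l)+\mathbf 1\{l\notin I\}\,w(l)-\gamma N^{-1/2}e^\circ(l).$$
Here $e^\circ(l)$ marks the leaders of $S^\circ(l)$, with ties going to the smallest index. Write $e^\circ=e^\circ(t_*)$. A time is *single* if its history is visited exactly once before $t$.

The next lemma says that later profiles cannot pick out one column from its neighbours in time. The reason is that the scores retain only sums of columns.

**Lemma 3.** *W.o.p. the following hold whenever $\mathcal R_t$ does.*

*(a) Let $(I,t_*,t)$ be admissible, and let $b_I$ be the mean of $b(l)$ over the single times in $I$. For every single $t'\in I$,*
$$|\langle b(t')-b_I,\ e(t)-e^\circ\rangle|\lesssim\|e(t)-e^\circ\|.$$

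*(b) If $\tau N\le t\le T$, then $|\langle a(\mu),e(t)\rangle|\lesssim\sqrt N$ for every history $\mu$ visited before $t$.*

*Proof.* Fix $t$, a union $U\subset[0,t)$ of disjoint intervals, and $H\subset U$. Define an auxiliary game, with law $\mathbb Q$, whose rules outside $U$ are unchanged. At $l\in U$ the outcome is an independent coin, and a fresh history receives an independent uniform column. The increment is $x_la(\mu_l)$, except that for $l\in H$ it is replaced by an independent uniform vector.

Let the *record* consist of $(x_l,b(l))$ for $l<t$, of $(w(l),e(l))$ for $l<t$ outside $U$, and of $e(t)$. Consider a record in which all times of $H$ are single. Each step in $U$ has at most twice the conditional probability under $\mathbb P$ that it has under $\mathbb Q$. The other steps have equal probabilities, since the columns met during $H$ are never used again. Thus
$$\mathbb P(\text{record})\le2^{|U|}\,\mathbb Q(\text{record}).\tag{8}$$
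Under $\mathbb Q$, the profile $e(t)$ depends on the replaced increments only through their sum over each interval of $U$.

For (a), take an interval $U\subset I$, and let $H'$ be the part of $H$ in one half of $U$. Write $b_H,b_{H'}$ for the means over these sets, and put $z=e(t)-e^\circ$. Under $\mathbb Q$, condition on $\sum_Hb(l)$ and on all randomness other than the replaced increments. Then $z$ is fixed, and the coordinates of $b_{H'}-b_H$ are independent and centred. Hoeffding's bound for sampling without replacement [14] gives
$$\mathbb Q\big(|\langle b_{H'}-b_H,z\rangle|>y\|z\|\big)\le2e^{-y^2|H'|/2}.$$

Take $y^2=K(|U|+\log^2N)/|H'|$. This pays for Eq. (8), for the $2^{|U|}$ choices of $H$, and for the polynomially many other choices. So the bound holds w.o.p. when $H$ is the set of single times in $U$.

Now halve $I$ repeatedly until only $t'$ remains. At every step $H'$ contains $t'$, and the density bound on marked times gives $|U|\lesssim|H'|$. Summing over the $O(\log N)$ steps proves (a).

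For (b), let $t_1<\dots<t_j$ be the visits to $\mu$, where $j\le J$. Write $\zeta=b(t_1)$ and $b(t_i)=\epsilon_i\zeta$. Halve $[0,t)$ repeatedly, so that blocks at level $k$ have length comparable to $L_k=t2^{-k}$. Let $U_k$ be the union of the level-$k$ blocks which contain some $t_i$. Let $H_k$ be the set of single times in $U_k$ other than $t_1$.

For each block $E$ of $U_k$, put $n_E=|E\cap H_k|$ and
$$\Sigma_E=\sum_{l\in E\cap H_k}b(l)+\zeta\sum_{t_i\in E}\epsilon_i.$$
On $\mathcal R_t$ we have $L_k\lesssim n_E+1$. Let $f_k$ be the conditional mean of $\zeta$ given these sums, calculated as if $\zeta$ and the $b(l)$, $l\in H_k$, were independent and uniform. At the last level $f_k=\zeta$. Bayes' formula and the ratio of neighbouring binomial coefficients give, in each coordinate,
$$|f_k|\le K\sum_E\frac{|\Sigma_E|+1}{n_E+1}.\tag{9}$$
If $|\Sigma_E|+J>n_E/2$ for some $E$, this follows simply from $|f_k|\le1$.

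Fix the $t_i$, the $\epsilon_i$ and $H_k$. Use the auxiliary game on $U_k$, and also replace the increment at each $t_i$ by $\epsilon_i\zeta$, with $\zeta$ an independent uniform vector. Equation (8) still holds for records with these visits and signs.

Condition under $\mathbb Q$ on the level-$k$ sums and on the other randomness. Then $e(t)$ is fixed, and the coordinates of $f_{k+1}-f_k$ are independent and centred. Up to an error $O(J)$, each coordinate of a level-$(k+1)$ sum is the sum of a sample without replacement from its parent block. By Eq. (9), each coordinate of $f_{k+1}-f_k$ is therefore subgaussian, with variance parameter $\lesssim\sum_E(\Sigma_E^2+L_k)/L_k^2$.

The same union bound as before, followed by Eq. (7), gives
$$\langle f_{k+1}-f_k,e(t)\rangle^2\lesssim N+\sum_E\|\Sigma_E\|^2/L_k\lesssim N.$$
Equations (7) and (9) also give $|\langle f_0,e(t)\rangle|\lesssim N/\sqrt t$. Summing over the levels proves (b). ∎

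We can now find the attendance at a second visit. Put
$$Y(t',t)=-\langle b(t'),e(t)\rangle/\sqrt N.$$
If $\mu_t=\mu_{t'}$, then $A(t)^2=N\,Y(t',t)^2$, and $x_t=x_{t'}$ exactly when $Y(t',t)>0$. For an admissible triple, let $r_I$ be the average of $r(u',t_*/N)$ over $u'\in I/N$, and set
$$Y^\circ(l)=-\langle\beta(l),e^\circ\rangle/\sqrt N-r_I\qquad(l\in I).$$

**Lemma 4.** *W.o.p., uniformly over admissible triples for which $\mathcal R_t$ holds,*
$$\langle e(l),e^\circ\rangle/N=C(l/N,t_*/N)+o(1)\qquad(l\in I,\ l\ge t_{\min}),\tag{10}$$
$$Y(t',t)=Y^\circ(t')+o\big(\sqrt{N/t}\big)\qquad(t'\in I\text{ single}).\tag{11}$$

*Proof.* Given $\mathcal F_l$, the vector $\beta(l)-w(l)$ has mean $-[\gamma+O(1/N)]e(l)/\sqrt N$. Its coordinates are bounded and have variance $O(N^{-1/2})$. Write
$$S(n)=\sum_{l<n}w(l)-\gamma N^{-1/2}\sum_{l<n}e(l)+\mathcal E(n).\tag{12}$$
Up to a negligible drift, $\mathcal E$ is the compensated sum of $\beta-w$ plus the sum of $b-\beta$ over old times. There are $\lesssim t/\Lambda$ old times. The martingale Bernstein inequality controls the compensated sum and the old $\beta$'s, while Eq. (7) controls the old $b$'s. Hence $\|\mathcal E(n)\|^2\lesssim Nt/\Lambda$ for all $n\le t$. This holds for every $t\ge t_{\min}$ on $\mathcal R_t$.

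By the Komlós–Major–Tusnády theorem [15], the sums of the $w$'s can be coupled to $\sqrt N\,W_i(\cdot/N)$, with error $\lesssim1$ per coordinate w.o.p. Here the $W_i$ are independent Brownian motions, one per agent. Let $X_i$ be the corresponding diffusions, and let $\hat e(t)$ mark the leaders of the $X_i(t/N)$.

Suppose that two paths satisfy $y=z-\gamma N^{-1/2}\int e_y$ and $y'=z'-\gamma N^{-1/2}\int e_{y'}$, where $e_y$ marks a leader of $y$. Then $\langle y-y',e_y-e_{y'}\rangle\ge0$. Differentiating $|(y-z)-(y'-z')|^2$ gives
$$|y(t)-y'(t)|^2\le2|z(t)-z'(t)|^2+KN^{-1/2}\int_0^t|z-z'|.$$

Apply this to each agent, with $y'=\sqrt NX_i(\cdot/N)$. Let $\theta$ be $1/\Lambda$ or $N^{-\kappa}$. If $\|z-z'\|^2\lesssim\theta Nt$ throughout $[0,t]$, then $\|y(t)-y'(t)\|^2\lesssim\theta^{1/2}Nt$. By Lemma 1(a) and Hoeffding's inequality, at most $K\theta^{1/6}N$ agents have $\operatorname{gap}y'(t)\le\theta^{1/6}\sqrt t$. So the leaders of $y(t)$ and $y'(t)$ differ for $\lesssim\theta^{1/6}N$ agents.

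Use this for $S$ with $\theta=1/\Lambda$, and for $S^\circ$ with $\theta=N^{-\kappa}$. Since $\|S(t)-S(t_*)\|^2\le KN\Lambda$, we obtain
$$\|e(t)-\hat e(t_*)\|^2\lesssim N\Lambda^{-1/6},\qquad\|e^\circ-\hat e(t_*)\|^2\lesssim N^{1-\kappa/6}.\tag{13}$$
The first bound also holds for $e(l)-\hat e(l)$ when $t_{\min}\le l\le t$. Hoeffding's inequality for the independent $X_i$ now gives Eq. (10).

By Lemma 3(a) and Eq. (13), Eq. (11) will follow from
$$\langle b_I,e(t)-e^\circ\rangle/\sqrt N=r_I+o\big(\sqrt{N/t}\big).$$
Put $L=|I|$ and $\Delta w=\sum_Iw(l)$. The interval contains $(1+o(1))L$ single times. By Eqs. (7) and (12), their increments sum to
$$\Delta w-\gamma N^{-1/2}\sum_Ie(l)+\mathcal E',\qquad\|\mathcal E'\|^2\lesssim Nt/\Lambda.$$
Take the inner product with $e(t)-e^\circ$ and divide by $L\sqrt N$. The terms are as follows.

- The drift contributes $o(1)$, by Eq. (13).
- The vector $\mathcal E'$ contributes $\lesssim\sqrt{N/t}\,N^\kappa\Lambda^{-1/2}$.
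- The term $\langle\Delta w,e^\circ\rangle$ contributes $\lesssim L^{-1/2}$, by independence.
- The term $\langle\Delta w,e(t)-\hat e(t_*)\rangle$ contributes $\lesssim\sqrt{N/t}\,N^{\kappa/2}\Lambda^{-1/12}$.
- Up to the coupling error, $\langle\Delta w,\hat e(t_*)\rangle$ is a sum of $N$ independent subgaussian terms. By Lemma 1(c) it contributes $r_I$, with error $\lesssim L^{-1/2}+\sqrt N/L$.

All the errors are $o(\sqrt{N/t})$, because $\kappa=\eta/10$ and $L\ge t^{2/3}$. Since $|r_I|\le K\sqrt{N/t}$, the factor $1+o(1)$ is harmless. ∎

The advantage of $Y^\circ$ is that its conditional law is known. For $l\in I$, let $\mathcal G_l$ be generated by $\mathcal F_l$ and all $w(l')$ with $l'\notin I$. Then $e^\circ$ is $\mathcal G_l$-measurable. Given $\mathcal G_l$, the variable $Y^\circ(l)+r_I$ has the law of
$$\operatorname{sgn}\langle w,e(l)\rangle\ \langle w,e^\circ\rangle/\sqrt N$$
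with $w$ uniform. Its absolute value is that of a normalized sum of $N$ signs.

By the two-dimensional central limit theorem, the conditional law of $Y^\circ(l)$ is asymptotically that of Eq. (2), with $C=\langle e(l),e^\circ\rangle/N$ and $r=r_I$. The approximation is uniform for distribution functions, and for the first two moments when $r_I$ is bounded.

**Lemma 5.** $\mathbb P(\mathcal R_T)\to1$.

*Proof.* Suppose that $\mathcal R_t$ holds and $\mathcal R_{t+1}$ fails. Sum Lemma 2 over $t$, noting that $(T/P)^J\le1/P$. Outside an event of probability $o(1)$, the cluster of $t$ is simple, has at most $J$ stretches, and contains no time before $t_{\min}$. It must therefore have more than $M$ marked times, and so more than $M/J$ second visits.

Cut its stretches at the endpoints of the segments. This produces boundedly many pieces. So, with $\ell=\lceil\log^2N\rceil$, there are $t',t_*$ such that $t_*+k$ is the second visit to the history first seen at $t'+k$, for all $0\le k<\ell$. In particular $Y(t'+k,t_*+k)>0$ for $k\le\ell-2$.

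Fix $t'$, $t_*$, and an admissible $I$ containing $[t',t'+\ell)$. By Lemma 4, w.o.p. such a run forces Eq. (10) and $Y^\circ(t'+k)>-o(\sqrt{N/t_*})$ for every $k\le\ell-2$. We claim that each of these requirements has conditional probability at most $1-c$, given $\mathcal G_{t'+k}$.

If $t_*-t'\le\frac34v_0N$, Lemma 1(b) gives $r_I\ge c\sqrt{N/t_*}$. The requirement then forces $|Y^\circ+r_I|$ to exceed a positive constant, and the claim follows. Otherwise $r_I$ and $N/t_*$ are bounded and the overlap in Eq. (10) is at most $1-c$. The claim then follows from the central limit theorem.

The total probability of such runs is at most $T^2(1-c)^{\ell-1}+o(1)\to0$. ∎

*Proof of Theorem 1.* For each $t$ in the measuring window, put $t_*=t-m-1$ and $u=t/N$. Partition $[0,t_*)$ into admissible intervals. This defines $Y^\circ(l)$ for every $l<t_*$. For $f(y)=1$ or $f(y)=y^2$, and small fixed real $\theta$, put
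$$h_\theta(l,t)=\sum_{k<M}f(Y^\circ(l+k))\prod_{j<k}\mathbf 1\{Y^\circ(l+j)>\theta\}.$$
We use only those $l\ge t_{\min}$ for which $[l,l+M)$ lies in one interval. This discards $O(N^{1-c})$ values of $l<t$. The variable $h_\theta(l,t)$ is $\mathcal F_{t_*}$-measurable, and it is $\lesssim1$ w.o.p.

W.o.p. on $\mathcal R_T$, uniformly in $t$,
$$\frac1N\sum_lf(Y^\circ(l))=\int_0^u\mathbb Ef(Y)\,du'+o(1),\qquad\frac1N\sum_lh_\theta(l,t)=\int_0^u\frac{\mathbb Ef(Y)}{q(C,r+\theta)}\,du'+o(1).\tag{14}$$
To see this, replace $Y^\circ(l)$ by an independent variable with the limiting law whenever Eq. (10) fails. That failure is a $\mathcal G_l$-event, and w.o.p. it does not occur on $\mathcal R_T$. Successive conditioning then evaluates the conditional mean of $h_\theta$ as a geometric series, which converges uniformly because $q\ge c$.

Within each interval, apply Azuma's inequality to the truncated variables in each residue class of $l$ modulo $M$. This replaces the sums by sums of conditional means. Those are Riemann sums, by the continuity and bounds in Lemma 1, and Eq. (14) follows.

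For $\sigma_{\rm ca}^2$, it remains to sum $\langle a(\mu),e(t)\rangle^2/N-1$ over the visited histories. By Lemma 3(b), marked and discarded times contribute $o(N)$. By Eqs. (11) and (14), the others contribute
$$-N\int_0^ur(2\gamma C-r)\,du'+o(N).$$
Dividing by $P$ and averaging over $t$ proves Eq. (4).

For $\sigma^2$, it remains to sum over old times. If $P>N^{7/4}$, Lemmas 2 and 3(b) show that they contribute $o_p(\sqrt N)$, and Eq. (3) holds. So assume $P\le N^{7/4}$.

On $\mathcal R_T$, the expected number of clusters with three or more stretches is at most $T\Lambda^{K_0}(T/P)^2$. Each has at most $M$ old times. By Lemma 3(b), their total contribution is $o_p(N^2/P)$.

We count the remaining clusters by their first points, as is done for repeats in independent sequences [16]. Call $(t',t)$ an *entry* if $\mu_t=\mu_{t'}$, $\mu_{t-1}\ne\mu_{t'-1}$, and the times $t_*,\dots,t-1$ are fresh. Every simple cluster with two stretches starts at an entry. It continues along $(t'+k,t+k)$ up to and including the first $k$ with $Y(t'+k,t+k)<0$.

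Fix $\theta>0$. By Eq. (11), the sum of $f(A/\sqrt N)$ over the old times of this cluster lies between $h_\theta(t',t)$ and $h_{-\theta}(t',t)$. The error is $o(1)$ times the value of $h_{-\theta}$ for $f=1+y^2$.

Given $\mathcal F_{t_*}$, the first two conditions for an entry prescribe a unique string $x_{t_*},\dots,x_{t-1}$. If all these $m+1$ times are fresh along that string, the entry has conditional probability exactly $1/(2P)$. Otherwise its probability is zero, and we call the pair *blocked*. In particular, discarded pairs, and pairs with $t$ within $M$ of the ends of the window, contribute $o_p(N^2/P)$.

Blocked pairs are rare. On $\mathcal R_{t_*}$, continue the outcome sequence from $t_*$ with $m+1$ fair coins. Lemma 2 applies to this sequence. In so few steps no cluster can acquire $\Lambda$ marked times.

Suppose that the coins produce the string of a blocked pair. Then some time in $[t_*,t)$ is old. If the cluster of $t$ were simple with two stretches, its segment would contain $(t'-1,t-1)$, which is impossible. So either tameness first fails during these steps, or the cluster of $t$ has at least three stretches. This has probability $\lesssim\Lambda^{K_0}(T/P)^2$.

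Each string has probability $1/(2P)$ and corresponds to at most $J$ values of $t'<t_*$. Hence for each $t$ the expected number of blocked $t'<t_*$, on $\mathcal R_{t_*}$, is $O(N^{1-\delta/2})$.

Now compare $\sum_{\rm entries}h_{\pm\theta}$ with the sum of its conditional means given the $\mathcal F_{t_*}$. Restrict each term to the $\mathcal F_{t_*}$-event that $\mathcal R_{t_*}$ holds and $h_{\pm\theta}\lesssim1$. Within each residue class of $t$ modulo $m+1$, the differences are martingale increments. Their total variance is $\lesssim N^2/P$. Since $N^2/P\ge N^{1/4}$,
$$\sum_{\rm entries}h_{\pm\theta}(t',t)=\frac1{2P}\sum_t\sum_{t'}h_{\pm\theta}(t',t)+o_p(N^2/P).$$
Use Eq. (14) and let $\theta\downarrow0$. This gives
$$\sum_{\substack{\tau N\le t<2\tau N\\ t\ \rm old}}f\Big(\frac{A(t)}{\sqrt N}\Big)=\frac{N^2}P\Big[\int_\tau^{2\tau}\!du\int_0^u\!du'\,\frac{\mathbb Ef(Y)}{2q(C,r)}+o_p(1)\Big].$$
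Subtracting the case $f=1$ from the case $f=y^2$, and dividing by $\tau N$, proves Eq. (3).

Finally consider independent uniform histories. A shape with $n$ old times has probability at most $P^{-n}$ at given positions. A cluster with $v$ stretches has $n\ge v-1$, and $n\ge v$ if it is not simple. So Lemma 2 holds. Segments of length two occur with probability at most $T^2/P^2$, which gives Lemma 5. Lemmas 3 and 4 are unchanged once the histories are included in the record, so Eq. (4) holds.

Given the past and $e(t)$, the mean of $\mathbf 1\{t\text{ old}\}(A(t)^2/N-1)$ is now exactly the visited part of the crowd-anticrowd sum. By Lemma 3(b), the martingale remainder, after truncation, has variance $\lesssim N^2/P$. It is therefore $o_p(\sqrt N)$. ∎

*Proof of the Corollary.* In the stated range $N^{-1/2}=o(N/P)$. So everything follows from Theorems 1 and 2, except the comparison with fixed $m$. That comparison uses the period-two mechanism of Ref. [2].

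For fixed $m$ there are finitely many strategies. Hoeffding's inequality, applied to the strategy allocation and to the tie-breaks, shows that w.o.p. $A(t)/N$ is within $o(1)$ of the mean action of the best of $s$ uniform strategies, for all $t\le T$.

Strategy $R$ has score $\sum_\mu R(\mu)U_\mu$, where $U_\mu$ is the sum of the past outcomes at $\mu$. Its chance of being the best is strictly increasing in its score. Pair the strategies which differ only at $\mu_t$. If $U_{\mu_t}\ne0$, the mean action then has the sign of $U_{\mu_t}$. It is bounded away from zero because there are finitely many rankings.

Thus $|U_\mu|\le1$ throughout, and every second visit to a history has $|A|\ge cN$. Hence $\sigma\ge cN$. ∎

To summarize, for $2^m\ge N^{1+\delta}$ and runs of order $N$, the first correction to coin tossing in the original MG is set by the correlation and response of a single rank-based diffusion. The crowd-anticrowd sum gives the correct coefficient for random histories. A real history rejoins its earlier path at half the random rate, and then follows it for $1/q$ steps on average. The resulting weight $1/(2q)$ raises the two-strategy coefficient, in the limit $\tau\to\infty$, from $1$ to about $1.3$. We expect $B_s$ also to govern the stationary state at large fixed $2^m/N$, but we have not proved this.
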